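# THE LIMIT OF THE BOOTSTRAP ERROR FOR SAMPLE AND REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

We study the pairs bootstrap for a regression quantile in fixed dimension. Suppose that the regressors have eight moments, the Hessian is nonsingular, and the conditional error distribution functions are linear at zero, with bounded slope, up to a remainder that is pointwise $o(|u|^{3/2})$ and uniformly $O(|u|^{3/2})$. Then $n^{1/4}$ times the bootstrap error converges weakly, uniformly over all convex sets, to the flux of a Gaussian vector field through the boundary of the set.

For the sample quantile the smoothness condition is also necessary. If there is no atom at the quantile, the maximum error is $O_P(n^{-1/4})$ exactly when the distribution function is linear there, with positive slope, up to $O(|u|^{3/2})$, and it is never $o_P(n^{-1/4})$. Given a positive slope, the Brownian limit of Falk and Reiss holds exactly when the remainder is $o(|u|^{3/2})$.

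*AMS subject classifications.* Primary 62G30, 62G09; secondary 60F17, 62J05.

*Key words and phrases.* Regression quantile, sample quantile, bootstrap process, convex sets, Gaussian field, Cauchy equation.

## 0. Introduction

Let $\hat\xi$ be the sample $q$-quantile of $n$ independent observations with distribution function (df) $F$, let $\xi=F^{-1}(q)$, and let $\xi^*$ be the sample $q$-quantile of a resample drawn as in Efron (1979). Write $P^*$ for probability given the data. The difference

$$P^*\{n^{1/2}(\xi^*-\hat\xi)\le t\}-P\{n^{1/2}(\hat\xi-\xi)\le t\},\qquad t\in\mathbb R,$$

is the bootstrap error. For smooth $F$, Bickel and Freedman (1981) showed that it tends to zero, and Singh (1981) found its almost sure order. Falk and Reiss (1989, Theorem 1.3) identified its limit law. If $F$ is continuous and has, near $\xi$, a positive density that is Hölder continuous of order $\delta>1/2$, then $n^{1/4}$ times the error converges on compact intervals to a weighted two-sided Brownian motion. Falk (1990) treated the maximum error, and Arcones (2003) other resample sizes. Huang, Sen and Shao (1996) studied a density with a jump.

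Less is known for the regression quantiles of Koenker and Bassett (1978). Hahn (1995) proved that the bootstrap is consistent. De Angelis, Hall and Young (1993) gave Edgeworth expansions in $L^1$ regression and found the rate $n^{-1/4}$ for resampling raw residuals. Approximation bounds for weighted bootstraps are due to Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) and Pan and Zhou (2021). We know of no limit theorem for the error of the pairs bootstrap with more than one regressor.

Section 1 proves such a theorem for independent identically distributed pairs, under conditions (A1)–(A3) below. These allow heteroscedasticity, misspecification, and discrete or unbounded regressors. The error is indexed by all convex sets, and convergence holds in the supremum norm. With a single constant regressor we recover the theorem of Falk and Reiss under a weaker hypothesis, which concerns the point $\xi$ alone.

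The one-dimensional proof rewrites $\{\hat\xi\le y\}$ as a binomial event, and this is not possible in regression. The Bahadur representation does not suffice either, because its remainder has the very order $n^{-1/4}$ that we wish to resolve. Knight (2002) showed that this remainder has a centered limit. Portnoy (2012) pointed out that it should therefore not affect probabilities at that order, and obtained a nearly root-$n$ normal approximation under a smooth density and a Cramér-type condition on the design. The resampling law has no density, so we argue differently. We condition on the observations in a thin strip around the regression plane, couple the remaining score with a Gaussian vector, and compute how a small vector field displaces Gaussian measure.

Section 2 returns to the sample quantile and proves converses. They show that the exponent $3/2$ gives exact conditions both for the rate $n^{-1/4}$ and for the Brownian limit. The proof passes through an approximate form of Cauchy's functional equation.

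## 1. Weak convergence of the bootstrap process of regression quantiles

Fix $d\ge1$ and $q\in(0,1)$. Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and put $\rho_q(u)=u(q-1\{u<0\})$. Let $\hat\beta$ be any measurable minimizer of $b\mapsto\sum_{i\le n}\rho_q(Y_i-X_i'b)$. Let $\beta^*$ be any measurable minimizer for $n$ pairs drawn with replacement from the sample.

For a vector $\beta$, put $e=Y-X'\beta$ and let $F(\cdot|x)$ be the conditional df of $e$ given $X=x$. We use the following conditions.

**(A1)** $E|X|^8<\infty$ and $E[X(F(0|X)-q)]=0$.

**(A2)** $F(u|x)=F(0|x)+f(x)u+r(x,u)$, where $f\ge0$ is bounded, $H=E[f(X)XX']$ is nonsingular, and $|r(x,u)|\le M|u|^{3/2}$ for some $M$ and all $x,u$.

**(A3)** For each $x$, $r(x,u)=o(|u|^{3/2})$ as $u\to0$.

The matrix $\Sigma=H^{-1}E[(1\{e\le0\}-q)^2XX']H^{-1}$ is then positive definite. Let $\gamma=N(0,\Sigma)$, with density $\varphi$. Let $\mathcal C$ be the class of convex Borel subsets of $\mathbb R^d$. With $T_n=n^{1/2}(\hat\beta-\beta)$ and $T_n^*=n^{1/2}(\beta^*-\hat\beta)$, the bootstrap process is

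$$Z_n(A)=n^{1/4}\big[P^*\{T_n^*\in A\}-P\{T_n\in A\}\big],\qquad A\in\mathcal C.\tag{1.1}$$

Let $W$ be a continuous centered Gaussian field from $\mathbb R^d$ to $\mathbb R^d$ with

$$E[W(s)W(t)']=\tfrac12E\big[f(X)XX'\,(|X's|+|X't|-|X'(s-t)|)\big].\tag{1.2}$$

Its existence is part of the proof below. It has stationary increments, and $W(0)=0$. For a Borel vector field $w$, define its flux by

$$\Lambda w(A)=\int_{\partial A}w(t)'\nu_A(t)\,\varphi(t)\,\mathcal H^{d-1}(dt),\tag{1.3}$$

where $\nu_A$ is the outer unit normal and $\mathcal H^{d-1}$ is surface measure. Put $\Lambda w(A)=0$ if $A$ has no interior. By the Gauss–Green formula, $\Lambda w(A)=\int_A\operatorname{div}(\varphi w)$ when $w$ is $C^1$ with compact support.

Weak convergence $\Rightarrow$ is understood as in van der Vaart and Wellner (1996), with outer probability where necessary.

**1.4 THEOREM.** *Under* (A1)–(A3),

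$$Z_n\Rightarrow Z:=\Lambda(H^{-1}W)\qquad\text{in }\ell^\infty(\mathcal C).$$

*Under* (A1) *and* (A2) *alone, $\sup_{A\in\mathcal C}|Z_n(A)|=O_P(1)$.*

For $X\equiv1$ we have $W=f^{1/2}B$, where $B$ is a two-sided standard Brownian motion. Hence, with $\sigma^2=q(1-q)$ and $\phi$ the standard normal density,

$$Z((-\infty,t])=\sigma^{-1}f^{1/2}\phi(ft/\sigma)B(t).\tag{1.5}$$

This is the limit found by Falk and Reiss. Their hypotheses give $r(u)=O(|u|^{1+\delta})$ near zero, so they imply (A1)–(A3).

We prepare the proof with three lemmas and a proposition. Replacing $X$ by $H^{-1/2}X$ preserves the hypotheses and the class $\mathcal C$. The flux transforms accordingly, by the Gauss–Green formula and approximation. So we assume $H=I$ until the proof is complete.

Put

$$\varepsilon=n^{-1/4},\qquad h=n^{-1/6},\qquad L=\log n,$$

so that $\varepsilon h^{1/2}=\varepsilon^2h^{-1}=n^{-1/3}$. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $t$ or $A$. We write $a_n\lesssim b_n$ for $a_n\le CL^Cb_n$. Let $B_R=\{|t|\le R\}$ and $\|w\|=\sup_te^{-|t|}|w(t)|$.

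**1.6 LEMMA.** *For each $c>0$ there is a $C$ such that, for all $A\in\mathcal C$, all $\theta>0$ and all Borel $w$,*

$$|\Lambda w(A)|\le C\|w\|,\qquad\int1\{\operatorname{dist}(t,\partial A)\le\theta(1+|t|)^2\}\,e^{-c|t|^2}dt\le C\theta.$$

**PROOF.** Surface area is monotone on convex bodies. Thus a compact convex subset of $B_R$, $R\ge1$, has surface area at most $CR^{d-1}$. Integrating the areas of its inner and outer parallel bodies shows that the points within distance $a\le1$ of its boundary have volume at most $CaR^{d-1}$.

On the shell $j\le|t|<j+1$, apply these facts to $\bar A\cap B_{j+3}$, with $a=\theta(j+2)^2$. If $a>1$, use the volume of the shell instead. In either case the set in the second assertion meets the shell in volume at most $C\theta(j+2)^{d+2}$. Both assertions follow by summing over $j$. □

Call a Borel field $w$ *regular on $B_R$* if, for $s,t\in B_R$,

$$|w(t)|\lesssim1,\qquad |w(s)-w(t)|\lesssim h^{1/2}\quad\text{when }|s-t|\le h.$$

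Let $\kappa_h$ be a smooth probability density supported in $B_h$ with $\int|\nabla\kappa_h|\le C/h$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_{L/2}$, supported in $B_{L-1}$, and with $|\nabla\chi|\le1$. Put $\bar w=\chi\cdot(\kappa_h*w)$. If $w$ is regular on $B_L$, then

$$\sup|\bar w|\lesssim1,\qquad\sup|D\bar w|\lesssim h^{-1/2},\qquad\sup_{B_{L/2}}|\bar w-w|+\|\bar w-w1_{B_L}\|\lesssim h^{1/2}.\tag{1.7}$$

The derivative bound uses $\int\nabla\kappa_h=0$, and the last bound uses $e^{-L/2}=n^{-1/2}$.

We now consider independent observations $z_1,\dots,z_n$ from a law $Q$ of $z=(x,u)\in\mathbb R^d\times\mathbb R$. The law may depend on $n$, and $u$ stands for a residual multiplied by $n^{1/2}$. Define

$$\psi_t(z)=x(1\{u\le x't\}-q),\qquad S(t,\ell)=\{z:|u-x't|\le\ell|x|\},$$

$$\nu_ng=n^{-1/4}\sum_i(g(z_i)-Qg),\qquad W_n(t)=\nu_n(\psi_t-\psi_0).$$

Note that $|\psi_s-\psi_t|\le|x|1_{S(t,\ell)}$ if $|s-t|\le\ell$. We say that $Q$ satisfies the *strip condition of radius $R$* if $|x|\le n^{1/6}$ almost surely and

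$$Q[(1+|x|^2)1_{S(t,\ell)}]\lesssim\ell n^{-1/2}\qquad\text{for }|t|\le R,\ \ell\in\{h,R\}.\tag{1.8}$$

In Lemma 1.9 and Proposition 1.12, the constants and the lower bound on $n$ depend on $Q$ only through the constants in the hypotheses. This will allow us to take $Q$ random.

**1.9 LEMMA.** *Let $Q$ satisfy the strip condition of radius $R\in\{L,2L\}$. With probability at least $1-Cn^{-2}$, $W_n$ is regular on $B_R$ and the empirical law of $z_1,\dots,z_n$ satisfies the strip condition of radius $R$.*

**PROOF.** We use the following consequence of Talagrand's inequality and the moment bound for classes of Vapnik–Chervonenkis (VC) type; see Giné and Guillou (2001, Section 2). If such a class is bounded by $b$ and $Qg^2\le s^2$ for all its members, then with probability at least $1-n^{-2}$,

$$\sup_g\Big|\sum_i(g(z_i)-Qg)\Big|\le C\big(s(nL)^{1/2}+bL\big).\tag{1.10}$$

Here $C$ depends only on the VC characteristics. The classes below are fixed functions multiplied by differences or products of indicators of half-spaces in $(x,|x|,u)$. Their characteristics therefore depend only on $d$.

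For the coordinates of $\psi_t-\psi_0$, take $b=n^{1/6}$ and $s^2\lesssim n^{-1/2}$. The bound is $\lesssim n^{1/4}$. For the coordinates of increments of $\psi$ over distances at most $h$, we have $s^2\lesssim n^{-2/3}$. The bound is then $\lesssim n^{1/6}=n^{1/4}h^{1/2}$. This proves regularity.

For $(1+|x|^2)1_{S(t,\ell)}$, take $b=2n^{1/3}$ and $s^2\lesssim\ell n^{-1/6}$. Since $\ell\ge h$, the bound is $\lesssim\ell^{1/2}n^{5/12}+n^{1/3}\lesssim\ell n^{1/2}$. This proves the second assertion. □

The vector $\Gamma(t)=n^{-1/2}\sum_i\psi_t(z_i)$ is a subgradient at $t$ of the convex function

$$M_n(t)=n^{-1/2}\sum_i\rho_q(u_i-x_i't).$$

The next lemma locates every minimizer of $M_n$, whether or not there are ties.

**1.11 LEMMA.** *Let $T$ minimize $M_n$. Suppose that*

$$|\Gamma(t)-t-\varepsilon v(t)+G|\le\theta(1+|t|)^2\qquad\text{on }B_{L/2},$$

*where $v$ is continuous, $\varepsilon\sup|v|\le1$, $|G|\le L/4$, $\theta(1+L)^2\le1$ and $L>24$. Then $|T|\le L/3$ and $|T+\varepsilon v(T)-G|\le\theta(1+|T|)^2$.*

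**PROOF.** Convexity gives $\Gamma(t)'(t-T)\ge0$ for all $t$. On the sphere $|t|=L/3$ we have $|\Gamma(t)-t|<L/3$, so $\Gamma(t)'t>0$. If $|T|>L/3$, the point $t=(L/3)T/|T|$ contradicts these two facts.

Next take $t=T+ay$ with $|y|=1$ and let $a\downarrow0$. This gives $(T+\varepsilon v(T)-G)'y\ge-\theta(1+|T|)^2$ for every unit vector $y$. □

The main step is an expansion that applies both to the sampling law and to the resampling law.

**1.12 PROPOSITION.** *Let $Q$ satisfy the strip condition of radius $L$, with $Q|x|^4\le C$ and $|Q\psi_0\psi_0'-\Sigma|\lesssim n^{-1/2}$. Suppose that*

$$|n^{1/2}Q\psi_t-t-\varepsilon w(t)|\le\Delta(1+|t|)^2\qquad\text{on }B_L,\tag{1.13}$$

*where $w$ is nonrandom and regular on $B_L$, and $\Delta\lesssim\varepsilon$. Then every measurable minimizer $T$ of $M_n$ satisfies*

$$\sup_{A\in\mathcal C}\big|P\{T\in A\}-\gamma(A)-\varepsilon\Lambda(w1_{B_L})(A)\big|\le C\big(\Delta+L^Cn^{-1/3}\big).$$

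**PROOF.** *Splitting the score.* Let $S=S(0,L)$. Let $\mu$ and $\Sigma_1$ be the mean and covariance of $\psi_0$ under $Q(\cdot|S^c)$. By (1.8), (1.13) at $t=0$, and the hypothesis on $Q\psi_0\psi_0'$,

$$|\mu|+|\Sigma_1-\Sigma|\lesssim n^{-1/2}.$$

For $t\in B_L$ we have $\psi_t=\psi_0$ outside $S$. Hence

$$\psi_t=(\psi_t-\mu)1_S+\mu+(\psi_0-\mu)1_{S^c},$$

and the last term has mean zero. Summing over the sample gives

$$\Gamma(t)=n^{1/2}Q\psi_t+\varepsilon\eta(t)+\zeta,\tag{1.14}$$

where

$$\eta(t)=\nu_n\big((\psi_t-\mu)1_S\big),\qquad\zeta=n^{-1/2}\sum_i(\psi_0(z_i)-\mu)1_{S^c}(z_i).$$

Let $\mathcal F$ be generated by the indices and values of the observations in $S$, and let $N$ be their number. The field $\eta$ is $\mathcal F$-measurable, $E\eta(t)=0$, and $|\eta(t)|\le Cn$. Moreover $\eta(t)=\eta(0)+W_n(t)$, and (1.10) gives $|\eta(0)|\lesssim1$ with probability at least $1-Cn^{-2}$. By Lemma 1.9, the event

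$$\mathcal E=\{\eta\text{ is regular on }B_L\text{ and }N\lesssim n^{1/2}\}\in\mathcal F,$$

defined with suitable constants, satisfies $P(\mathcal E^c)\le Cn^{-2}$.

*Coupling.* We use Theorem 1 of Bonis (2020). For independent copies of a centered vector $V\in\mathbb R^d$ with identity covariance, it shows that the quadratic Wasserstein distance from the normalized sum of $m$ copies to $N(0,I)$ is at most $C_d(E|V|^4/m)^{1/2}$.

Given $\mathcal F$, the vector $n^{1/2}\zeta$ is a sum of $n-N$ independent identically distributed centered vectors, with covariance $\Sigma_1$ and bounded fourth moment. On $\mathcal E$, the conditional law of $\zeta$ is therefore within Wasserstein distance $Cn^{-1/2}$ of $N(0,(1-N/n)\Sigma_1)$. This normal law is within distance $\lesssim n^{-1/2}$ of $\gamma$, because the matrix square root is Lipschitz near $\Sigma$.

The conditional law of $\zeta$ depends on $\mathcal F$ only through $N$. On an enlarged space we can thus construct $G\sim\gamma$, independent of $\mathcal F$, with $E(|\zeta+G|^2\mid\mathcal F)\lesssim n^{-1}$ on $\mathcal E$. By Markov's inequality, the event

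$$\mathcal E_1=\mathcal E\cap\{|\zeta+G|\le n^{-1/3},\ |G|\le L/4\}$$

satisfies $P(\mathcal E_1^c)\lesssim n^{-1/3}$.

*Displacement of Gaussian measure.* On $\mathcal E$, put $v=\bar w+\bar\eta$ and $\Psi(t)=t+\varepsilon v(t)$. By (1.7), $\varepsilon\sup|Dv|\le1/2$. Hence $\Psi$ is a diffeomorphism of $\mathbb R^d$ whose inverse has Lipschitz constant at most $2$. Given $\mathcal F$, the vector $\tilde T=\Psi^{-1}(G)$ has density

$$p(t)=\varphi(t+\varepsilon v(t))\det(I+\varepsilon Dv(t))\le Ce^{-c|t|^2}.$$

Consider $a\mapsto\varphi(t+av(t))\det(I+aDv(t))$. Its derivative at zero is $\operatorname{div}(\varphi v)(t)$. By (1.7), its second derivative on $[0,\varepsilon]$ is $\lesssim h^{-1}e^{-c|t|^2}$. Taylor's formula therefore gives, on $\mathcal E$,

$$\big|P\{\tilde T\in A\mid\mathcal F\}-\gamma(A)-\varepsilon\Lambda v(A)\big|\lesssim\varepsilon^2h^{-1}=n^{-1/3}.\tag{1.15}$$

On $\mathcal E_1$, relations (1.7), (1.13) and (1.14) show that Lemma 1.11 applies with $\theta=\Delta+CL^Cn^{-1/3}$. It yields

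$$|T-\tilde T|\le2\theta(1+|T|)^2\le1,$$

and consequently $|T-\tilde T|\le8\theta(1+|\tilde T|)^2$. If exactly one of $T,\tilde T$ lies in $A$, then $\tilde T$ is within this distance of $\partial A$. Lemma 1.6 and the bound on $p$ show that this event, intersected with $\mathcal E_1$, has probability at most $C\theta$. With (1.15), we obtain

$$P\{T\in A\}=\gamma(A)+\varepsilon E[1_{\mathcal E}\Lambda v(A)]+O(\theta).$$

Finally, $E\Lambda\bar\eta(A)=0$ by linearity and Fubini's theorem. Hence $|E[1_{\mathcal E}\Lambda\bar\eta(A)]|\le CnP(\mathcal E^c)\le C/n$. Also $|\Lambda(\bar w-w1_{B_L})(A)|\lesssim h^{1/2}$ by (1.7) and Lemma 1.6. The proposition follows. □

**PROOF OF THEOREM 1.4.** Assume (A1) and (A2).

*Step 1: the sampling law.* Put

$$z_i=\big(X_i1\{|X_i|\le n^{1/6}\},\ n^{1/2}e_i\big),\qquad e_i=Y_i-X_i'\beta,$$

and let $Q$ be the law of $z_i$. The truncation affects the sample with probability $O(n^{-1/3})$. On that event, redefine $T_n$ and $T_n^*$ using the truncated data. Off that event, this changes $Z_n$ uniformly by $O(n^{-1/12})$, which is negligible. Now $T_n$ minimizes $M_n$.

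By (A2), $P\{e=0\}=0$, and

$$Q[(1+|x|^2)1_{S(t,\ell)}]\le C\big(\ell n^{-1/2}+(|t|+\ell)^{3/2}n^{-3/4}\big).\tag{1.16}$$

Thus $Q$ satisfies the strip conditions of radii $L$ and $2L$. Also $Q|x|^4\le C$ and $|Q\psi_0\psi_0'-\Sigma|\le C/n$. Put

$$\omega(a)=\sup_{0<|t|\le a}|t|^{-3/2}\big|E[Xr(X,X't)]\big|.$$

This function is bounded. Under (A3), dominated convergence gives $\omega(a)\to0$ as $a\to0$. Since $n^{1/2}E[|X|1\{|X|>n^{1/6}\}]\le Cn^{-2/3}$, we have

$$|n^{1/2}Q\psi_t-t|\le\Delta_n(1+|t|)^2\quad\text{on }B_{2L},\qquad\Delta_n=\varepsilon\,\omega(2Ln^{-1/2})+Cn^{-2/3}.\tag{1.17}$$

Set $\theta_n=\Delta_n+CL^Cn^{-1/3}$, with $C$ sufficiently large. Then $\theta_n=O(\varepsilon)$, and $\theta_n=o(\varepsilon)$ under (A3). Proposition 1.12 with $w=0$ gives

$$\sup_{A\in\mathcal C}|P\{T_n\in A\}-\gamma(A)|\le C\theta_n.\tag{1.18}$$

*Step 2: the resampling law.* Put $G_n=-n^{-1/2}\sum_i(\psi_0(z_i)-Q\psi_0)$, so that

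$$\Gamma(t)=n^{1/2}Q\psi_t+\varepsilon W_n(t)-G_n.\tag{1.19}$$

With probability tending to one, the conclusions of Lemma 1.9 hold for $R=2L$, and

$$|G_n|\le L/4,\qquad n^{-1}\sum_i|x_i|^4\le C,\qquad\Big|n^{-1}\sum_i\psi_0(z_i)\psi_0(z_i)'-\Sigma\Big|\le Ln^{-1/2}.$$

These last three bounds follow from Chebyshev's inequality. We work on this event. Lemma 1.11 with $v=\bar W_n$, together with (1.7), gives

$$|T_n|\le L/3,\qquad|T_n+\varepsilon W_n(T_n)-G_n|\le\theta_n(1+|T_n|)^2.\tag{1.20}$$

In particular, $T_n=G_n+o_P(1)=O_P(1)$.

Let $Q^*$ be the empirical law of the points $(x_i,u_i-x_i'T_n)$. Given the data, $T_n^*$ minimizes $M_n$ for a sample from $Q^*$. We check the hypotheses of Proposition 1.12 for $Q^*$.

A strip $S(t,\ell)$ for the shifted points is the strip $S(T_n+t,\ell)$ for the original points. So $Q^*$ satisfies the strip condition of radius $L$. Since

$$|\psi_{T_n}\psi_{T_n}'-\psi_0\psi_0'|\le|x|^21_{S(0,2L)},$$

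we also have $|Q^*\psi_0\psi_0'-\Sigma|\lesssim n^{-1/2}$. The field

$$w_n(t)=W_n(T_n+t)-W_n(T_n)$$

is regular on $B_L$. Finally, $n^{1/2}Q^*\psi_t=\Gamma(T_n+t)$. Thus (1.17), (1.19) and (1.20) give (1.13) for $Q^*$, with $w=w_n$ and $\Delta=2\theta_n(1+|T_n|)^2\lesssim\varepsilon$.

Apply the proposition conditionally on the data and subtract (1.18). We obtain

$$\sup_{A\in\mathcal C}|Z_n(A)-\Lambda(w_n1_{B_L})(A)|=O_P(\theta_n/\varepsilon).\tag{1.21}$$

*Step 3: the limit of $w_n$.* The field $W_n$ is the empirical process, with the usual $n^{-1/2}$ normalization, of the functions $n^{1/4}(\psi_t-\psi_0)$. For $|t|\le K$, with $1\le K\le2L$, their coordinates form classes of VC type with envelope $n^{1/4}|x|1_{S(0,K)}$. By (1.16), the envelope has second moment at most $CK$. It is bounded by $n^{5/12}=o(n^{1/2})$, so Lindeberg's condition holds.

By (A2), uniformly on compact sets,

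$$n^{1/2}Q[(\psi_t-\psi_s)(\psi_t-\psi_s)']\to E[f(X)|X'(t-s)|XX'].$$

The means $n^{1/4}Q(\psi_t-\psi_0)$ and the covariances of $W_n(t)$ with $G_n$ are $O(\varepsilon)$. Polarization gives the limiting covariance (1.2).

The central limit theorem for classes changing with $n$ [van der Vaart and Wellner (1996), Theorem 2.11.22] now gives

$$(G_n,W_n)\Rightarrow(G,W)$$

uniformly on each compact set. Here $W$ is continuous and $G\sim\gamma$ is independent of $W$.

The maximal inequality in their Theorem 2.14.1 gives $E\sup_{B_K}|W_n|\le CK^{1/2}$ for $1\le K\le2L$. The same bound follows for $W$ and every $K\ge1$. Hence, for integers $K\ge1$,

$$E\sup_{|t|\ge K}e^{-|t|}\big(|W_n(t)|1_{B_{2L}}(t)+|W(t)|\big)\le C\sum_{j\ge K}e^{-j}(j+1)^{1/2}.$$

The right side tends to zero as $K\to\infty$. Therefore $e^{-|t|}W(t)\to0$ almost surely as $|t|\to\infty$, and $(T_n,W_n1_{B_{2L}})\Rightarrow(G,W)$ with respect to $\|\cdot\|$.

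The map $(a,w)\mapsto w(a+\cdot)-w(a)$ is continuous in this norm at every $(a,w)$ for which $w$ is continuous and $e^{-|t|}w(t)\to0$. On the event of Step 2, its value at $(T_n,W_n1_{B_{2L}})$ agrees with $w_n1_{B_L}$ on $B_L$. The two therefore differ in norm by $\lesssim e^{-L}$. It follows that

$$w_n1_{B_L}\Rightarrow W(G+\cdot)-W(G).$$

The limit has the law of $W$, because $W$ has stationary increments and is independent of $G$. By Lemma 1.6, $\Lambda$ is a bounded linear map into $\ell^\infty(\mathcal C)$. Thus $\Lambda(w_n1_{B_L})\Rightarrow\Lambda W$. Both assertions now follow from (1.21). □

We return to general $H$. The limit is explicit for a linear contrast, and its formula shows that the rate is exact. Fix $a$ with $a'\Sigma a=1$, and put

$$A_s=\{t:a't\le s\},\qquad m=X'\Sigma a,\qquad\tau=(X'\Sigma X-m^2)^{1/2}.$$

Let $V$ be standard normal and independent of $X$.

**1.22 COROLLARY.** *Under* (A1)–(A3), *the process $s\mapsto Z_n(A_s)$ converges in $\ell^\infty(\mathbb R)$ to a centered Gaussian process. Its covariance at $s_1,s_2$ is*

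$$\tfrac12\phi(s_1)\phi(s_2)\,E\Big[f(X)(a'H^{-1}X)^2\big\{|ms_1+\tau V|+|ms_2+\tau V|-|m(s_1-s_2)+2^{1/2}\tau V|\big\}\Big].$$

*The variance is positive for $s\ne0$. Moreover, $\sup_{\mathcal C}|Z_n|\Rightarrow\sup_{\mathcal C}|Z|$, and this limit is almost surely positive and finite.*

**PROOF.** By (1.3),

$$Z(A_s)=\phi(s)\int a'H^{-1}W(t)\,\gamma(dt\mid a't=s).$$

For given $X$, the conditional measure makes $X't$ normal with mean $ms$ and variance $\tau^2$. Inserting (1.2) gives the covariance.

At $s_1=s_2=s$, the braces have conditional mean $2(E[\,|ms+\tau V|\mid X]-\tau\pi^{-1/2})$. We have

$$E[\,|ms+\tau V|\mid X]\ge\max\big(|ms|,\ \tau(2/\pi)^{1/2}\big).$$

So this mean is positive whenever $s\ne0$ and $X\ne0$. Since $E[f(X)(a'H^{-1}X)^2]=a'H^{-1}a>0$, the variance is positive. The last assertion follows by continuous mapping. □

## 2. Necessary and sufficient conditions for the sample quantile

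Let $F$ be any df that is continuous at $\xi=F^{-1}(q)$, so that $F(\xi)=q$. With $\hat\xi$ and $\xi^*$ as in the introduction, put

$$Z_n(t)=n^{1/4}\big[P^*\{n^{1/2}(\xi^*-\hat\xi)\le t\}-P\{n^{1/2}(\hat\xi-\xi)\le t\}\big].$$

**2.1 THEOREM.** *Let $F$ be continuous at $\xi$.*

(i) *We have $\sup_t|Z_n(t)|=O_P(1)$ if and only if, for some $f\in(0,\infty)$,*

$$F(\xi+t)=q+ft+O(|t|^{3/2}),\qquad t\to0.$$

(ii) *Suppose that $F$ has derivative $f\in(0,\infty)$ at $\xi$. Then $Z_n$ converges weakly on compact intervals to the process* (1.5) *if and only if*

$$F(\xi+t)=q+ft+o(|t|^{3/2}),\qquad t\to0.$$

*In that case the convergence holds in $\ell^\infty(\mathbb R)$.*

(iii) *The sequence $\sup_t|Z_n(t)|$ does not tend to zero in probability.*

In (ii), the Skorohod and uniform topologies give the same statement, since the limit is continuous. In (i), differentiability at $\xi$ is part of the conclusion.

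The proof rests on a stability lemma for monotone functions that are almost additive for most shifts.

**2.2 LEMMA.** *Let $g$ be nondecreasing with $g(0)=0$, and let $0<\delta\le\lambda/12$. Let $E\subset[\lambda,4\lambda]$ have Lebesgue measure greater than $5\lambda/2$. Suppose that for each $v\in E$ there is $s_v>0$ such that*

$$|g(s_v+t)-v-g(t)|\le\delta\qquad\text{whenever }\min(|g(t)|,|g(s_v+t)|)<5\lambda.$$

*Then there is $c>0$ such that $|g(t)-ct|\le14\delta$ for $|t|\le\lambda/c$.*

**PROOF.** Taking $t=0$ gives $|g(s_v)-v|\le\delta$. Hence $0\le g<5\lambda$ on $[0,s_v]$. Fix $v_0\in E$, and put $s_0=s_{v_0}$ and $c=v_0/s_0$. For $v\in E$ and $s=s_v$, the identity

$$\int_0^{s_0}(g(s+t)-g(t))\,dt=\int_0^s(g(s_0+t)-g(t))\,dt$$

gives $|s_0v-sv_0|\le(s+s_0)\delta$. It follows that $s/s_0\le(v+\delta)/(v_0-\delta)\le5$, and therefore

$$|v-cs_v|\le6\delta,\qquad v\in E.\tag{2.3}$$

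Let $|t|\le\lambda/c$, so that $|t|\le s_0$. We claim that $|g(t)|<5\lambda$. This is already known for $t\ge0$. For $t<0$ we have $0\le g(s_0+t)<5\lambda$, and the hypothesis gives $g(t)\ge-v_0-\delta>-5\lambda$.

The set $E$ meets each of its translates by at most $2\lambda$, since the two sets lie in an interval of length $5\lambda$. Choose $v_1,v_2\in E$ with $v_2-v_1=ct+12\delta$. By (2.3), $s_{v_1}+t\le s_{v_2}$. Hence

$$g(t)\le g(s_{v_1}+t)-v_1+\delta\le g(s_{v_2})-v_1+\delta\le ct+14\delta.$$

Choosing $v_2-v_1=ct-12\delta$ instead gives $g(t)\ge ct-14\delta$. □

**PROOF OF THEOREM 2.1.** The sufficiency assertions are Theorem 1.4 with $X\equiv1$. We prove the rest.

*A decomposition.* Represent the observations as $F^{-1}(U_i)$, where the $U_i$ are independent uniform variables with empirical df $\bar F_n$. Put $k=\lceil nq\rceil$, $\lambda=n^{-1/2}$, $\hat v=U_{(k)}-q$, and

$$g(t)=F(\xi+t)-q,\qquad a(v)=F^{-1}(q+v)-\xi,\qquad\alpha_n(p)=\bar F_n(q+p)-q-p.$$

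Then $\hat\xi-\xi=a(\hat v)$, and $a(v)>0$ for $0<v<1-q$. Define

$$p_n(t)=g(a(\hat v)+t),\qquad J_n(t)=p_n(t)+\alpha_n(p_n(t)).$$

The empirical df of the observations at $\hat\xi+t$ equals $q+J_n(t)$.

We begin with the reduction used by Falk and Reiss. The Berry–Esseen bound of Reiss (1974) gives

$$\sup_p\big|P\{\hat v\le p\}-\Phi(p/(\sigma\lambda))\big|=O(\lambda),$$

where $\Phi$ is the standard normal df. Applying it to both the sample and the resample yields, uniformly in $t$,

$$\lambda^{1/2}Z_n(t/\lambda)=\Phi\Big(\frac{J_n(t)}{\sigma\lambda}\Big)-\Phi\Big(\frac{g(t)}{\sigma\lambda}\Big)+O(\lambda).\tag{2.4}$$

Put $d(v,t)=g(a(v)+t)-v-g(t)$. Since $\alpha_n(\hat v)=-\hat v+O(1/n)$,

$$J_n(t)-g(t)=d(\hat v,t)+[\alpha_n(p_n(t))-\alpha_n(\hat v)]+O(1/n).\tag{2.5}$$

We have $\sup|\alpha_n|=O_P(\lambda)$ and $\hat v=O_P(\lambda)$. By Step 3 above, applied to uniform observations, the process $y\mapsto\lambda^{-3/2}(\alpha_n(\lambda y)-\alpha_n(0))$ converges on compact intervals to Brownian motion.

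*Reduction to additivity.* Define

$$\mathcal D_n(v)=\sup\big\{|d(v,t)|:\min(|g(t)|,|g(a(v)+t)|)<5\lambda\big\}.$$

This is measurable, since right-continuity allows us to restrict the supremum to rational $t$. We claim that:

- if $\mathcal D_n(\hat v)=O_P(\lambda^{3/2})$, then $g(t)=ft+O(|t|^{3/2})$ for some $f\in(0,\infty)$;
- if $\mathcal D_n(\hat v)=o_P(\lambda^{3/2})$, then the remainder is $o(|t|^{3/2})$.

By Stirling's formula, the density of $\hat v/\lambda$ is bounded away from zero on $[1,4]$ for large $n$. Take $n=4^j$, so that $\lambda_j=2^{-j}$. The set of $v\in[\lambda_j,4\lambda_j]$ with $\mathcal D_n(v)\le\delta_j:=M_j\lambda_j^{3/2}$ then has measure greater than $5\lambda_j/2$ for large $j$. Here $M_j>0$ is constant in the first case and decreases to zero in the second.

Lemma 2.2, with $s_v=a(v)$, provides $c_j>0$ such that

$$|g(t)-c_jt|\le14\delta_j\qquad\text{for }|t|\le\lambda_j/c_j.$$

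We compare consecutive scales and sum the errors, as in the stability theory of Cauchy's equation [Rassias (1978)]. Using the bounds for $j$ and $j+1$ at $t=\lambda_{j+1}/\max(c_j,c_{j+1})$ gives

$$\frac{|c_j-c_{j+1}|}{\max(c_j,c_{j+1})}\le56M_j2^{-j/2}.$$

Thus $\log c_j$ converges. So $c_j\to f\in(0,\infty)$ and $|c_j-f|\le CM_j2^{-j/2}$. For small $t\ne0$, choose $j$ with $\lambda_{j+1}<2f|t|\le\lambda_j$. Then

$$|g(t)-ft|\le14\delta_j+|c_j-f||t|\le CM_j|t|^{3/2},$$

which proves the claim.

*Necessity in* (i). Suppose that $\sup|Z_n|=O_P(1)$. The following bounds are uniform over the $t$ that enter $\mathcal D_n(\hat v)$.

We have $\min(|g(t)|,|J_n(t)|)\le5\lambda+\sup|\alpha_n|=O_P(\lambda)$. By (2.4), the two values of $\Phi$ differ by $O_P(\lambda^{1/2})$. Since $\Phi^{-1}$ is Lipschitz on compact subsets of $(0,1)$, both $g(t)$ and $J_n(t)$ are $O_P(\lambda)$, and their difference is $O_P(\lambda^{3/2})$.

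Hence $p_n(t)=O_P(\lambda)$, and the bracket in (2.5) is $O_P(\lambda^{3/2})$. Therefore $\mathcal D_n(\hat v)=O_P(\lambda^{3/2})$, and the claim applies.

*Necessity in* (ii). Suppose that $g$ has derivative $f\in(0,\infty)$ at zero. Put

$$D_n(t)=\lambda^{-3/2}d(\hat v,\lambda t),\qquad N_n(t)=\lambda^{-3/2}[\alpha_n(p_n(\lambda t))-\alpha_n(\hat v)].$$

Uniformly on compact intervals, $p_n(\lambda t)=\hat v+f\lambda t+o_P(\lambda)$. Thus $N_n$ is asymptotically equicontinuous there. Moreover, both $J_n(\lambda t)/\lambda$ and $g(\lambda t)/\lambda$ equal $ft+o_P(1)$.

If $Z_n$ is bounded in probability uniformly on compact intervals, then (2.4), (2.5) and the mean value theorem give, uniformly on such intervals,

$$D_n(t)+N_n(t)=\frac{\sigma Z_n(t)}{\phi(ft/\sigma)}+o_P(1).\tag{2.6}$$

Fix $t\ne0$ and condition on $\hat v$. This determines both $D_n(t)$ and $p=p_n(\lambda t)$. If $p>\hat v$, the number of $U_i$ in $(q+\hat v,q+p]$ is binomial with parameters $n-k$ and $(p-\hat v)/(1-q-\hat v)$. If $p<\hat v$, the number in $(q+p,q+\hat v]$ is one plus a binomial with parameters $k-1$ and $(\hat v-p)/(q+\hat v)$.

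In either case the conditional mean is $n|p-\hat v|+O_P(1)$, and the conditional variance is $f|t|n^{1/2}(1+o_P(1))$. Hence $E[e^{iyN_n(t)}\mid\hat v]\to e^{-y^2f|t|/2}$ in probability, and

$$Ee^{iy(D_n(t)+N_n(t))}=e^{-y^2f|t|/2}\,Ee^{iyD_n(t)}+o(1).\tag{2.7}$$

Now suppose that $Z_n$ converges to (1.5). By (2.6), $D_n+N_n\Rightarrow f^{1/2}B$ on compact intervals. Then (2.7) forces $D_n(t)\to0$ in probability for each $t\ne0$. Both $D_n+N_n$ and $N_n$ are asymptotically equicontinuous, so $D_n$ is too. Thus $D_n\to0$ in probability, uniformly on compact intervals.

Since $g$ is monotone with positive derivative at zero, the $t$ that enter $\mathcal D_n(\hat v)$ are uniformly $O_P(\lambda)$. Therefore $\mathcal D_n(\hat v)=o_P(\lambda^{3/2})$, and the claim gives the required expansion.

*Proof of* (iii). Suppose that $\sup|Z_n|\to0$ in probability. By (i), $F$ has a derivative $f\in(0,\infty)$ at $\xi$. By (2.6), $D_n(1)+N_n(1)\to0$ in probability. But (2.7) bounds the modulus of its characteristic function at $y=1$ by $e^{-f/2}+o(1)$. This is a contradiction. □

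The family $F(\xi+t)=q+t+|t|^{1+\delta}$, for small $|t|$ and $0<\delta\le1$, illustrates the theorem. Its density is Hölder continuous of order $\delta$.

- For $\delta>1/2$, the Brownian limit holds.
- For $\delta=1/2$, the maximum error is $O_P(n^{-1/4})$, but the limit (1.5) fails.
- For $\delta<1/2$, the maximum error is not $O_P(n^{-1/4})$.

On the other hand, no density is needed. Suppose that, near $\xi$, the law consists of atoms of mass $1/(j(j+1))$ at the points $\xi\pm1/j$, for large $j$, and that $F(\xi)=q$. Then $F(\xi+t)=q+t+O(t^2)$, and the Brownian limit holds.

**Final remark.** The Brownian roughness of (1.5) need not persist in regression. By Corollary 1.22 and dominated convergence,

$$\lim_{s_2\to s_1}\frac{\operatorname{Var}\big(Z(A_{s_1})/\phi(s_1)-Z(A_{s_2})/\phi(s_2)\big)}{|s_1-s_2|}=E\big[f(X)(a'H^{-1}X)^2|m|\,1\{\tau=0\}\big].$$

Here $\tau=0$ exactly when $X$ is a multiple of $a$. If this has probability zero, the increments of the limit for the contrast $a'\beta$ are of smaller order than Brownian increments, although the error still has order $n^{-1/4}$.
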